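# OPTIMALITY OF COLUMN-WISE BLOCKING FOR THE EFFECTIVE SAMPLE SIZE IN BLOCK LIKELIHOOD INFERENCE

Claude

*Autonomous unpublished manuscript*

*Abstract*: We study how $n$ correlated observations should be divided into $m$ blocks so that block likelihood inference on their mean has a large effective sample size. Under the AR(1) model, Mukerjee (2021) evaluated this quantity for row-wise and column-wise blockings and conjectured that the latter is always better. We prove a stronger statement: for every common block size of at least three and every positive correlation, column-wise blocking is the unique optimum among all blockings with the same computational structure. It sacrifices less than half an observation relative to full likelihood, and its loss of efficiency is below $(m-1)(2m-1)/(3mn)$. As $n/m\to\infty$, no partition into $m$ blocks, of whatever sizes, can improve on this worst-case loss to first order. We also show that the conjecture does not extend to blocks of nearly equal size.

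*Key words*: AR(1) model; Godambe information; minimax efficiency; monotonicity; Toeplitz blocking.

## 1. Introduction

The effective sample size (ESS) of a correlated dataset is the number of independent observations that would be equally informative about a parameter. For the constant mean of a Gaussian random field, Vallejos and Osorio (2014) defined it through Fisher information. Large datasets are often analysed by block likelihood instead of full likelihood (Caragea and Smith, 2007; Varin et al., 2011), and Acosta et al. (2021) introduced a matching quantity, $\mathrm{ESS}_B$, through Godambe information. Since $\mathrm{ESS}_B$ depends on the blocks, their choice is a design problem.

Our starting point is the work of Mukerjee (2021), who compared row-wise (RW) blocking, where each block consists of consecutive points, with column-wise (CW) blocking, where each block takes every $m$th point. His Theorem 1 gives $\mathrm{ESS}_B$ for these two blockings under the AR(1) model. Evaluating the formulae for $n\le 100000$ on a grid of correlations, he found that CW blocking beats RW blocking, comes within 0.497 of ESS, and improves with block size. He posed two problems on the choice of blocks: to prove that CW blocking always beats RW blocking, and to decide whether some other blocking with the same computational advantages does better still. We know of no solution to either. Related later work includes a numerical study of block size in covariance estimation (Alegría, 2024) and an ESS for functional data (Alegría et al., 2026).

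We solve both problems under the AR(1) model, and then compare CW blocking with arbitrary partitions. The main tool is an extremal property: the estimator arising from CW blocking has the least variance among all linear unbiased estimators whose weights obey a certain upper bound.

Section 2 gives the preliminaries. Section 3 establishes the exact optimality of CW blocking in its class (Theorem 1), sharp bounds on its loss (Theorem 2), and its asymptotic minimaxity among all blockings (Theorem 3). Section 4 treats unequal block sizes and two further correlation models, and Section 5 concludes. The theorems are proved in the appendix.

## 2. Preliminaries

Let $X=(X_1,\ldots,X_n)^T$ be normal with mean $\mu 1_n$ and covariance matrix $\sigma^2R$, where $1_n$ is the vector of ones and $R=(r_{ij})$ is a positive definite correlation matrix. Write $\|x\|^2=x^TRx$ and $y=R^{-1}1_n$. Then $\mathrm{ESS}=1_n^Ty$, which we abbreviate to $E$ in calculations.

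A blocking is a partition of $\{1,\ldots,n\}$ into nonempty blocks $B_1,\ldots,B_m$. The members of a block are always listed in increasing order, and the first and last are its *ends*. Let $R_{uv}$ be the submatrix of $R$ with rows in $B_u$ and columns in $B_v$. Define the $n\times1$ vector $w$ by letting its restriction to $B_u$ be the vector of row sums of $R_{uu}^{-1}$, and put $S=1_n^Tw$ and $p=w/S$. The block likelihood estimator of $\mu$ is $p^TX$. The effective sample size of Acosta et al. (2021) and the associated efficiency are

$$\mathrm{ESS}_B=S^2/\|w\|^2=1/\|p\|^2,\qquad \mathrm{Eff}_B=\mathrm{ESS}_B/\mathrm{ESS}.\tag{1}$$

Because $y^TRx=1_n^Tx$ for every $x$, expanding the squares gives

$$\mathrm{ESS}-\mathrm{ESS}_B=\min_c\|cw-y\|^2,\qquad \|Ep-y\|^2=E\,(\mathrm{Eff}_B^{-1}-1).\tag{2}$$

Unless stated otherwise, we work with the AR(1) model $r_{ij}=\rho^{|i-j|}$, $0<\rho<1$. With the convention $\rho^\infty=0$, let

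$$T(k)=\frac{1-\rho^k}{1+\rho^k},\qquad t=T(1).$$

As $T(k)=\tanh(-k\log\rho/2)$ is concave, $T(k)\le kt$ for $k\ge1$. The differences between successive members of a block are called its *gaps*.

**Proposition 1.** *For any blocking, the following hold under the AR(1) model.*

(a) *Let $g_-$ and $g_+$ be the distances from $i$ to the preceding and following members of its block, taken as $\infty$ when there is no such member. Then $w_i=\{T(g_-)+T(g_+)\}/2$. Hence $S=m+\sum T(g)$, the sum being over all gaps $g$ of all blocks.*

(b) *For real $s$, let $j$ and $k$ be the distances from $s$ to the nearest members of $B_u$ in $(-\infty,s]$ and $(s,\infty)$, with the same convention. Then*

$$f_u(s):=\sum_{i\in B_u}w_i\rho^{|s-i|}=\frac{\rho^j+\rho^k}{1+\rho^{j+k}}.$$

*Proof.* Define $w_i$ by the formula in (a), which can be written as $1/(1+\rho^{g_+})-\rho^{g_-}/(1+\rho^{g_-})$. The terms of $f_u(s)$ with $i\le s$ then telescope to $\rho^j/(1+\rho^{j+k})$. By symmetry, the others sum to $\rho^k/(1+\rho^{j+k})$. For $s\in B_u$ we have $j=0$ and so $f_u(s)=1$. These are the equations that determine $w$, and both parts follow. □

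Part (a) is the familiar form of the best linear unbiased weights for an Ornstein–Uhlenbeck process; cf. Kiseľák and Stehlík (2008) and Dette et al. (2016). With a single block, and with $e_i$ the $i$th unit vector, it gives

$$y=t1_n+\tfrac12(1-t)(e_1+e_n),\qquad E=1+(n-1)t.\tag{3}$$

We also need the standard innovations identity, which is checked by comparing coefficients of $x_ix_j$:

$$\|x\|^2=(1-\rho^2)\sum_{k=1}^{n-1}J_k(x)^2+J_n(x)^2,\qquad J_k(x)=\sum_{i\le k}\rho^{k-i}x_i.\tag{4}$$

## 3. Optimality of column-wise blocking

### 3.1. An extremal property

Let $n\ge2m$, with $n$ not necessarily a multiple of $m$. The CW blocking has blocks $B_u=\{i:i\equiv u \pmod m\}$, and quantities relating to it carry the label "col". The ends of these blocks are $1,\ldots,m$ and $n-m+1,\ldots,n$, which we call the *outer* points. By Proposition 1(a),

$$p_i^{\rm col}=\begin{cases}a_m,& i\text{ outer},\\ a_m(1-\rho^m),&\text{otherwise},\end{cases}\qquad a_m=\frac1{n-(n-2m)\rho^m}.\tag{5}$$

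**Proposition 2.** *If $1_n^Tx=1$ and $x_i\le a_m$ at every outer point $i$, then*

$$\|x\|^2\ge\|p^{\rm col}\|^2+\|x-p^{\rm col}\|^2.$$

*Proof.* Put $\varphi_j=(\rho^j+\rho^{m-j})/(1+\rho^m)$ and fix $i$. As $u$ ranges over the CW blocks, the residue $j$ of $i-u$ modulo $m$ ranges over $0,\ldots,m-1$. By Proposition 1(b), $f_u(i)=\varphi_j$ if $j=0$ or if both $i-j$ and $i-j+m$ lie in $\{1,\ldots,n\}$. This is always the case when $i$ is not outer. Otherwise $f_u(i)$ is $\rho^j$ or $\rho^{m-j}$, and neither exceeds $\varphi_j$.

Summing over $u$, there is a constant $C$ such that $(Rp^{\rm col})_i\le C$ for all $i$, with equality when $i$ is not outer. Since the elements of $x-p^{\rm col}$ sum to zero,

$$(x-p^{\rm col})^TRp^{\rm col}=\sum_{i\text{ outer}}(x_i-a_m)\{(Rp^{\rm col})_i-C\}\ge0,$$

which is equivalent to the assertion. □

The last step is the usual optimality argument for a quadratic form under upper bounds, as in constrained energy problems (Dragnev and Saff, 1997). What matters here is that the CW weights meet the optimality conditions exactly.

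### 3.2. Toeplitz blockings

Let $n=mb$ with $m\ge2$. Call a blocking into $m$ blocks of size $b$ *Toeplitz* if the blocks can be numbered so that $R_{uv}$ is a function of $u-v$. This is the computational feature of RW and CW blockings identified in Remark 1 of Mukerjee (2021).

For a divisor $d$ of $b$, cut $1,\ldots,n$ into *runs* of $d$ consecutive points and assign the runs to $B_1,\ldots,B_m$ in rotation. We call this the *$d$-cyclic* blocking. It is CW blocking when $d=1$ and RW blocking when $d=b$. For example, with $m=3$, $b=4$ and $d=2$, the blocks are $\{1,2,7,8\}$, $\{3,4,9,10\}$ and $\{5,6,11,12\}$. The next result is a simple instance of the structure of tilings of an integer interval; cf. de Bruijn (1956).

**Proposition 3.** *If $r_{ij}$ is a strictly decreasing function of $|i-j|$, then the Toeplitz blockings are exactly the $d$-cyclic blockings with $d$ dividing $b$.*

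*Proof.* A $d$-cyclic blocking has $B_u=B_1+(u-1)d$ and so is Toeplitz. Conversely, $R_{uu}=R_{11}$ implies that $B_u=B_1+\delta_u$ for distinct integers $\delta_u$. The leading elements of the matrices $R_{u,u+1}$ show that $|\delta_{u+1}-\delta_u|$ is a constant $d$. As the $\delta_u$ are distinct, these differences have the same sign. Reversing the numbering if necessary, $B_u=B_1+(u-1)d$.

All members of $B_2,\ldots,B_m$ exceed $d$, so $B_1$ contains $1,\ldots,d$. The first $md$ points are therefore assigned as in the $d$-cyclic blocking. Delete them and repeat the argument until no point remains. □

**Theorem 1.** *Under the AR(1) model, let $n=mb$, where $m\ge2$ and $b\ge3$. For every $\rho\in(0,1)$, every Toeplitz blocking other than CW blocking satisfies $\mathrm{ESS}_B<\mathrm{ESS}_{\rm col}$. In particular, $\mathrm{ESS}_{\rm row}<\mathrm{ESS}_{\rm col}$.*

Proposition 2 cannot be applied directly to RW blocking, whose largest weight exceeds $a_m$. The proof first spreads part of the weight evenly over each run, and shows that this can be done far enough to meet the bound without increasing the variance.

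**Remark 1.** The condition $b\ge3$ is needed, since for $b\le2$ every Toeplitz blocking has $p=1_n/n$. Nor can the Toeplitz condition be weakened to $R_{11}=\cdots=R_{mm}$. Take $m=4$ and $b\ge3$, and use CW blocking with two blocks on each half of $\{1,\ldots,n\}$. As $\rho\to0$, Proposition 1(a) gives $p=1_n/n+\delta$, where $1_n^T\delta=0$, $\delta=O(\rho^2)$ and $\delta_1=\delta_n=(1-2/b)\rho^2/n+O(\rho^4)$. Since $R1_n=(1+2\rho)1_n-\rho(e_1+e_n)+O(\rho^2)$,

$$\|p\|^2=\|1_n/n\|^2-4(1-2/b)\rho^3/n^2+O(\rho^4).$$

By (5), $\|p^{\rm col}\|^2=\|1_n/n\|^2+O(\rho^4)$. So this blocking is slightly better than CW blocking for small $\rho$. □

### 3.3. Sharp bounds on the loss

The next theorem limits what any competitor can gain over CW blocking. It does not require $m$ to divide $n$. Let

$$c_m=2\sum_{k=1}^{m-1}(1-k/m)^2=\frac{(m-1)(2m-1)}{3m}.\tag{6}$$

**Theorem 2.** *Under the AR(1) model, the following hold for every $\rho\in(0,1)$.*

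(a) *For fixed $n$, $\mathrm{ESS}_{\rm col}$ is strictly decreasing in $m$ over $1\le m\le n/2$.*

(b) *For $2\le m\le n/2$,*

$$\mathrm{ESS}-\mathrm{ESS}_{\rm col}<\frac{2\rho^2}{(1+\rho)^2}<\frac12.$$

*For fixed $\rho$, the difference tends to $2\rho^2/(1+\rho)^2$ as $m\to\infty$ with $n\ge 2m$, so both bounds are best possible.*

(c) *For $2\le m\le n/2$, $1-\mathrm{Eff}_{\rm col}<c_m/n<2m/(3n)$.*

Parts (a) and (b) turn the numerical findings (e) and (c) in Subsection 3.2 of Mukerjee (2021) into general results. For $(b,m)=(20,10)$, $(30,30)$ and $(60,40)$, part (c) guarantees efficiencies above 0.971, 0.978 and 0.989 for all $\rho$. The grid minima that he reported are 0.980, 0.984 and 0.991.

### 3.4. Comparison with arbitrary blockings

By Remark 1, CW blocking need not be the best of all blockings at a given $\rho$. Blocks are usually chosen before $\rho$ is known, however, so it is natural to consider the worst-case loss

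$$\ell_B=\sup_{0<\rho<1}(1-\mathrm{Eff}_B).$$

**Theorem 3.** *For every $\varepsilon\in(0,1)$, there is a number $b_0$ with the following property. If $m\ge2$ and $n\ge b_0m$, then under the AR(1) model every partition of $\{1,\ldots,n\}$ into $m$ blocks, of arbitrary sizes, satisfies*

$$\ell_B\ge(1-\varepsilon)\,c_m/n\ge(1-\varepsilon)\,\ell_{\rm col}.$$

Thus the smallest attainable worst-case loss is

$$\min_B\ell_B=\{1+o(1)\}\frac{(m-1)(2m-1)}{3mn}\qquad(n/m\to\infty),$$

uniformly in $m\ge2$, and CW blocking attains it to first order. In particular, the constant $c_m$ in Theorem 2(c) cannot be reduced for any $m$.

## 4. Further comparisons

### 4.1. Blocks of unequal size

If $n=mb+f$ with $0<f<m$, RW blocking consists of $f$ intervals of size $b+1$ followed by $m-f$ intervals of size $b$. For $n\le200$ and a grid of values of $\rho$, Mukerjee (2021, Subsection 4.3) found CW blocking to be better whenever $b\ge4$. This pattern does not persist for all $n$, although by Theorem 2(b) the advantage of RW blocking is always below one half.

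**Proposition 4.** *For every $b\ge2$, there exist $n$, $m$ and $\rho$, with $mb<n<m(b+1)$, such that $\mathrm{ESS}_{\rm row}>\mathrm{ESS}_{\rm col}$ under the AR(1) model.*

*Proof.* Fix $A>1$. Take $\rho=e^{-1/N}$, $f=\lfloor(A-1)N/(b+1)\rfloor$ and $m-f=\lfloor N/b\rfloor$, and let $N\to\infty$. Then $n/N\to A$ and $m/N\to v=(A-1)/(b+1)+1/b$.

Place mass $p_i$ at $i/N$. For either blocking, this measure converges weakly to a density on $[0,A]$ proportional to $1+\phi$. For RW blocking, $w_i$ is $1/2+O(1/N)$ at block ends and $O(1/N)$ elsewhere, so $\phi$ is $1/b$ on $[A-1,A]$ and zero elsewhere. For CW blocking, (5) shows that $\phi$ is $1/(e^v-1)$ on $[0,v]\cup[A-v,A]$ and zero elsewhere. Put

$$I_0=\int\phi(s)\,ds,\qquad I_1=\int\phi(s)(e^{-s}+e^{s-A})\,ds,\qquad I_2=\iint\phi(s)\phi(s')e^{-|s-s'|}\,ds\,ds'.$$

By (1), $\mathrm{ESS}_B$ converges to

$$\frac{(A+I_0)^2}{2A-2+2e^{-A}+4I_0-2I_1+I_2}=\frac{A+1}2+\frac{I_1}2-\frac{I_2}4+O(1/A),$$

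since the three integrals stay bounded as $A\to\infty$. For CW blocking, they all tend to zero. For RW blocking, $I_1/2-I_2/4$ tends to $(1-e^{-1})/(2b)-1/(2eb^2)>0$. It remains to choose $A$, and then $N$, large enough. □

### 4.2. The linear model

Theorem 1 has a counterpart for model I of Mukerjee (2021), which he studied numerically.

**Proposition 5.** *Let $r_{ij}=1-\rho|i-j|$ with $0<\rho\le1/(n-1)$, and let $n=mb$ with $m\ge2$ and $b\ge3$. Then $\mathrm{ESS}_{\rm col}=\{1-\rho(n-1-c_m)/2\}^{-1}$, and every other Toeplitz blocking has a smaller $\mathrm{ESS}_B$.*

*Proof.* The first and last columns of $R_{uu}$ add up to a constant vector. Hence, for a Toeplitz blocking, $p$ equals $1/(2m)$ at the block ends and zero elsewhere. With $P_k=p_1+\cdots+p_k$,

$$\|p\|^2=1-2\rho\sum_{k<n}P_k(1-P_k)=1-\frac{\rho(n-1)}2+2\rho\sum_{k<n}\left(P_k-\tfrac12\right)^2.$$

Since $P_k$ and $1-P_{n-k}$ are at most $k/(2m)$, CW blocking minimizes every term of the last sum, and it makes the sum equal to $c_m/4$. In a $d$-cyclic blocking with $d\ge2$, the point 2 is not a block end, so the term $k=2$ is strictly larger. □

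### 4.3. Kronecker models on a plane

Consider an $n_1\times n_2$ grid with $R=R^{(1)}\otimes R^{(2)}$, where $n_k=m_kb_k$, $m_k\ge2$ and $b_k\ge3$. For a Cartesian product of two blockings, $w$ is the Kronecker product of their weight vectors, so $\mathrm{ESS}_B$ factorizes, as in Proposition 4 of Mukerjee (2021). Therefore, if each factor follows the AR(1) or the linear model, the product of the CW blockings is the unique optimum among products of Toeplitz blockings.

If both factors are AR(1), as in the exponential model based on the $L_1$-distance, Theorem 2(c) also gives $\mathrm{Eff}_{\rm col}>(1-c_{m_1}/n_1)(1-c_{m_2}/n_2)$.

## 5. Concluding Remarks

Under the AR(1) model, CW blocking is exactly optimal among Toeplitz blockings and asymptotically minimax among all blockings. Two questions remain. Theorem 3 does not identify the minimax blocking when $n/m$ is small. Also, our arguments depend on explicit weights, and so do not cover the inverse linear model or the Matérn models based on the $L_2$-distance, for which the computations of Mukerjee (2021) favour CW blocking as well. An approximate version of Proposition 2 may be a useful first step for those models.

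## Appendix

*Proof of Theorem 1.* By Proposition 3, it suffices to consider a $d$-cyclic blocking with $d\ge2$. Let $M=n/d$ be the number of runs. Let $U$ be the indicator vector of the $2M$ first and last points of runs, and $V$ that of the $2m$ block ends. By Proposition 1(a),

$$w=t1_n+\alpha U+\beta V,\qquad \alpha+\beta=\frac{1-t}2=\frac{\rho}{1+\rho},\tag{A.1}$$

where $\alpha$ and $\beta$ are as follows.

If $d<b$, successive runs of a block are separated by the gap $g=(m-1)d+1$. Then $\alpha=\{T(g)-t\}/2$ and $\beta=\{1-T(g)\}/2$.

If $d=b$, then $U=V$ and only $\alpha+\beta$ is determined. We choose $\beta=Sa_m\rho^m$. In this case $S=\{n-(n-2m)\rho\}/(1+\rho)$, so that

$$Sa_m<1/(1+\rho).\tag{A.2}$$

In both cases, $\alpha$ and $\beta$ are positive. Define

$$\tilde w=\tau1_n+\beta V,\qquad \tau=t+2\alpha/d,$$

and note that $1_n^T\tilde w=n\tau+2m\beta=S$.

(a) We first prove the two inequalities

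$$\beta/(\tau+\beta)\le\rho^m,\tag{A.3}$$

$$2M\alpha+4m\beta\ge(1-t)(1+\tau/t).\tag{A.4}$$

Suppose $d<b$, so that $\tau=\{(d-1)t+T(g)\}/d$. Use $T(g)\ge t$ and the identity $2T(k)/\{1-T(k)\}=\rho^{-k}-1$. Since $d-1+g=md$, the inequality of arithmetic and geometric means gives

$$1+\frac{\tau}{\beta}\ge\frac{(d-1)\rho^{-1}+\rho^{-g}}d\ge\rho^{-m},$$

which is (A.3). Next, $T(g)\le gt$ implies $\tau\le mt$. As $M\ge2m$, the left side of (A.4) is at least $4m(\alpha+\beta)=2m(1-t)$, while its right side is at most $(m+1)(1-t)$.

Suppose $d=b$. By (5), $\tau=(S-2m\beta)/n=Sa_m(1-\rho^m)$, so (A.3) holds with equality. The left side of (A.4) is now $m(1-t)+2m\beta$. Using $(1-t)/t=2\rho/(1-\rho)$ and (A.2),

$$\frac{(1-t)\tau}t-2m\beta=2Sa_m\sum_{j=1}^{m-1}(\rho^j-\rho^m)\le\frac{2(m-1)\rho}{1+\rho}=(m-1)(1-t),$$

which is (A.4).

(b) We next show that $\|w\|\ge\|\tilde w\|$. Put $\zeta=U-(2/d)1_n$, so that $w-\tilde w=\alpha\zeta$ and $1_n^T\zeta=0$. Let

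$$q=\rho^d,\qquad \chi=1+\rho^{d-1}-\frac2d\sum_{j=0}^{d-1}\rho^j,\qquad K=\chi\sum_{j=0}^{M-1}q^j.$$

Here $\chi\ge0$, because $\rho^j+\rho^{d-1-j}\le1+\rho^{d-1}$ for $0\le j\le d-1$. At the first point $i=kd+1$ of a run, where $0\le k<M$, summation run by run gives

$$(R\zeta)_i=\chi\left(\sum_{j=0}^{M-k-1}q^j+\rho\sum_{j=0}^{k-1}q^j\right)\ge K,$$

since $\rho\ge q^{M-k}$. Equality holds at $i=1$. By symmetry, the same inequality holds at the last point of each run, with equality at $i=n$. Hence

$$\zeta^TRU\ge2MK,\qquad \zeta^TRV\ge2mK.$$

Moreover, $\zeta^TRy=\zeta^T1_n=0$, so (3) yields $\zeta^TR1_n=-(1-t)K/t$. Therefore, by (A.4),

$$\begin{aligned}\|w\|^2-\|\tilde w\|^2&=\alpha\,\zeta^TR\{(t+\tau)1_n+\alpha U+2\beta V\}\\&\ge\alpha K\{2M\alpha+4m\beta-(1-t)(1+\tau/t)\}\ge0.\end{aligned}$$

(c) Let $x=\tilde w/S$. Its elements sum to one, and by (A.3) the largest of them is

$$\frac{\tau+\beta}{n\tau+2m\beta}=\frac1{n-(n-2m)\beta/(\tau+\beta)}\le a_m.$$

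Since $d\ge2$ and $b\ge3$, the point 2 is not a block end, so $x_2<x_1$. But $p_2^{\rm col}=p_1^{\rm col}$ as $m\ge2$, and thus $x\ne p^{\rm col}$. Part (b) and Proposition 2 now give $\|p\|\ge\|x\|>\|p^{\rm col}\|$. The theorem follows from (1). □

*Proof of Theorem 2.*

(a) Let $m<m'\le n/2$. By (5), all elements of $p^{\rm col}$ for $m'$ blocks are at most $a_{m'}$, and $a_{m'}<a_m$. By Proposition 2, this vector has a strictly larger norm than $p^{\rm col}$ for $m$ blocks.

(b) By (3) and (5), a suitable multiple of $p^{\rm col}$ equals $y+z+z'$, where

$$z=\frac{t\rho^m}{1-\rho^m}(e_1+\cdots+e_m)-\frac{\rho}{1+\rho}e_1$$

and $z'$ is $z$ written in reverse order. Summing a geometric series,

$$J_k(z)=-\frac{h_k}{1+\rho},\qquad h_k=\frac{\rho^k-\rho^m}{1-\rho^m}\qquad(1\le k\le m).$$

As $h_m=0$, we have $(Rz)_k=J_k(z)=0$ for all $k\ge m$, and so $z^TRz'=0$. By (2) and (4),

$$\mathrm{ESS}-\mathrm{ESS}_{\rm col}\le Q:=\|z+z'\|^2=2t\sum_{k=1}^{m-1}h_k^2.\tag{A.5}$$

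Since $0<h_k<\rho^k$ for $k<m$, it follows that $Q<2t\rho^2/(1-\rho^2)=2\rho^2/(1+\rho)^2$.

For the limit, write $\kappa=1_n^T(z+z')$. By (1),

$$\mathrm{ESS}-\mathrm{ESS}_{\rm col}=E-\frac{(E+\kappa)^2}{E+2\kappa+Q}=\frac{EQ-\kappa^2}{E+2\kappa+Q}.$$

If $\rho$ is fixed and $m\to\infty$, then $E\to\infty$, $\kappa$ stays bounded, and $Q\to2\rho^2/(1+\rho)^2$ by dominated convergence.

(c) Strict convexity of $\rho^k$ in $k$ gives $h_k<1-k/m$ for $0<k<m$. Hence $Q<tc_m$ by (6). Divide (A.5) by $E$ and use $E\ge nt$. □

*Proof of Theorem 3.* The second inequality follows from Theorem 2(c). For the first, it suffices to show that $\liminf n\ell_B/c_m\ge1$ along any sequence of blockings with $m\ge2$, $n/m\to\infty$ and $\ell_B\le c_m/n$. Along such a sequence, $\ell_B\to0$. Below, "ave" denotes an average over $u=1,\ldots,m$.

For any fixed $L>0$, take $\rho=\exp\{-L/(n-1)\}$. Then $E\to1+L/2$ and, by (2), the vector $x=Ep-y$ satisfies $\|x\|\to0$. Since $\rho^{|s-s'|}$ is a correlation function on the real line, the Cauchy–Schwarz inequality gives $|\sum_ix_i\rho^{|s-i|}|\le\|x\|$ for all real $s$. Proposition 1(b), applied to a single block, shows that $\sum_iy_i\rho^{|s-i|}\to1$ uniformly over $1\le s\le n$. Also, $S\le mE$ by Proposition 1(a) and $T(g)\le gt$. Consequently,

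$$\operatorname{ave}f_u(s)=\frac S{mE}+o(1),\quad\text{uniformly over }1\le s\le n.\tag{A.6}$$

(a) We first show that most blocks stretch across almost the whole range. Let $\xi_u\le\eta_u$ be the images of the ends of $B_u$ under $i\mapsto(i-1)/(n-1)$, and put

$$\pi_u=\min(\xi_u,1-\xi_u)+\min(\eta_u,1-\eta_u).$$

These quantities do not depend on $L$. Call $B_u$ *one-sided* if $\eta_u<1/2$ or $\xi_u>1/2$. With $s_0=(n+1)/2$, define

$$D_u=f_u(1)+f_u(n)-2f_u(s_0).$$

By (A.6), $\operatorname{ave}D_u\to0$ for every fixed $L$.

Proposition 1(b) gives $f_u(1)=e^{-L\xi_u}$ and $f_u(n)=e^{-L(1-\eta_u)}$. It also gives $f_u(s_0)=e^{-L(1/2-\eta_u)}$ if $\eta_u<1/2$, and $f_u(s_0)=e^{-L(\xi_u-1/2)}$ if $\xi_u>1/2$. If $B_u$ is not one-sided, then in the notation of that proposition either $j=0$ or $j,k\le n-1$, so that

$$0\le1-f_u(s_0)=\frac{(1-\rho^j)(1-\rho^k)}{1+\rho^{j+k}}\le L^2.$$

Using $|e^{-v}-1+v|\le v^2/2$ for $v\ge0$, we get $|D_u+L\pi_u|\le3L^2$ in all three cases. Hence $\limsup\operatorname{ave}\pi_u\le3L$. As $L$ is arbitrary, $\operatorname{ave}\pi_u\to0$.

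Now take $L=1$. If $B_u$ is not one-sided, then $D_u\ge-\pi_u$. If $\eta_u<1/2$, then by the mean value theorem,

$$D_u=e^{-\xi_u}-(2e^{-1/2}-e^{-1})e^{\eta_u}\ge(1-e^{-1/2})^2-2\pi_u.$$

The same bound holds by symmetry if $\xi_u>1/2$. Averaging shows that the proportion of one-sided blocks tends to zero. Every other block has $\eta_u-\xi_u=1-\pi_u$, and therefore

$$\operatorname{ave}(\eta_u-\xi_u)\to1.\tag{A.7}$$

(b) Let $L>0$ again be arbitrary but fixed. We next bound the weight that a small set of points can carry. By (A.7), $\operatorname{ave}f_u(1)\to1$. So (A.6) gives $S/(mE)\to1$, that is, $S/m\to1+L/2$.

For a gap $g$,

$$\frac{Lg}{2(n-1)}=\operatorname{artanh}T(g)\ge T(g)+\frac{T(g)^3}3.$$

The gaps of each block sum to at most $n-1$. Summing over all gaps of all blocks and using Proposition 1(a),

$$G:=\sum T(g)^3\le3\{m(1+L/2)-S\}=o(m).$$

By (A.7), only $o(m)$ blocks consist of a single point, and such a point has $w_i=1$. Every other point has $w_i\le\{1+T(g)\}/2$ for a gap $g$ of its block adjacent to it, and each gap is adjacent to two points. Thus, for any set $I$ of at most $m$ points, Hölder's inequality gives

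$$\sum_{i\in I}w_i\le\tfrac12|I|+\tfrac12m^{2/3}(2G)^{1/3}+o(m).$$

Since $mE/S\to1$, we obtain, uniformly over such sets,

$$\sum_{i\in I}Ep_i\le\frac{|I|}{2m}+o(1).\tag{A.8}$$

(c) Finally, we show that (A.8) forces a loss at both ends of the range. By (3), $J_n(y)=1$ and $J_k(y)=1/(1+\rho)=1/2+o(1)$ for $k<n$. By (4), $|J_n(x)|\le\|x\|$, so $J_n(Ep)\to1$. As $p$ is nonnegative, (A.8) implies that, uniformly over $1\le k<m$,

$$J_k(Ep)\le\frac k{2m}+o(1),\qquad J_{n-k}(Ep)\ge J_n(Ep)-\sum_{i>n-k}Ep_i\ge1-\frac k{2m}-o(1).$$

Hence $|J_k(x)|$ and $|J_{n-k}(x)|$ are both at least $(1-k/m)/2-o(1)$. These $2(m-1)$ indices are distinct once $n\ge2m$, so (4) and (6) yield

$$\|x\|^2\ge(1-\rho^2)\{c_m/4-o(m)\}.$$

Now $c_m\ge m/4$ for $m\ge2$, and $n(1-\rho^2)\to2L$. Since $\mathrm{Eff}_B\to1$, it follows from (2) that

$$\ell_B\ge1-\mathrm{Eff}_B=\frac{\mathrm{Eff}_B\,\|x\|^2}E\ge\left\{\frac L{L+2}-o(1)\right\}\frac{c_m}n.$$

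Thus $\liminf n\ell_B/c_m\ge L/(L+2)$ for every $L>0$. Letting $L\to\infty$ completes the proof. □

## References

Acosta, J., Alegría, A., Osorio, F. and Vallejos, R. (2021). Assessing the effective sample size for large spatial datasets: a block likelihood approach. *Comput. Statist. Data Anal.* 162, 107282.

Alegría, A. (2024). Assessing the impact of block size on block likelihood estimation: a comparative study. arXiv:2401.11265.

Alegría, A., Gómez, J., Mateu, J. and Vallejos, R. (2026). Effective sample size for functional spatial data. arXiv:2601.20812.

Caragea, P. C. and Smith, R. L. (2007). Asymptotic properties of computationally efficient alternative estimators for a class of multivariate normal models. *J. Multivariate Anal.* 98, 1417–1440.

de Bruijn, N. G. (1956). On number systems. *Nieuw Arch. Wisk.* (3) 4, 15–17.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. *Ann. Statist.* 44, 113–152.

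Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* 72, 223–259.

Kiseľák, J. and Stehlík, M. (2008). Equidistant and D-optimal designs for parameters of Ornstein–Uhlenbeck process. *Statist. Probab. Lett.* 78, 1388–1396.

Mukerjee, R. (2021). Improving upon the effective sample size based on Godambe information for block likelihood inference. arXiv:2112.09840.

Vallejos, R. and Osorio, F. (2014). Effective sample size of spatial process models. *Spatial Statist.* 9, 66–92.

Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. *Statist. Sinica* 21, 5–42.
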